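# Tight Sample Complexity of Shallow Vision Transformers: Frozen Attention, Trained Attention, and Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Wang, Liu and Chen (2023) studied a shallow Vision Transformer (ViT) on data labelled by a majority vote among tokens. With a fraction $\alpha_*$ of label-relevant tokens, they obtained sufficient sample sizes of order $\alpha_*^{-2}$ for trained attention and $\alpha_*^{-4}$ for frozen attention. Neither was shown to be necessary. We prove that both exponents are tight when the voting tokens are rare and buried in high-dimensional Gaussian noise.

Let an image have $L$ tokens in $\mathbb R^d$, with patterns of norm about $\theta$. Behind frozen self-attention of small head dimension, every readout and every training method needs order $d/(\theta^4L^2\alpha_*^4)$ images. Training the attention by stochastic gradient descent (SGD) and then pruning tokens needs order $d/(\theta^4L\alpha_*^2)$. No one-pass learner with polynomially fewer than $d^2/\theta^4$ bits of memory can improve this rate, whatever its architecture or running time. We determine the exact threshold for this class and show that a softmax attention layer attains it. The rate $\alpha_*^{-1}$ is statistically achievable, but a one-pass learner that achieves it needs almost enough memory to store its training set. All lower bounds are unconditional.

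## 1 Introduction

An attention layer (Vaswani et al., 2017) can weight the few informative patches of an image above the background. A common explanation for the success of ViTs (Dosovitskiy et al., 2021) is that learning these weights saves data.

Li et al. (2023) made this explanation quantitative. In their model two discriminative patterns vote on the label, and their sample bound worsens from $\alpha_*^{-2}$ to $\alpha_*^{-4}$ when the keys and queries are frozen. As they point out, comparing two sufficient conditions does not prove a separation. It also leaves open whether a deeper network, another optimizer, or token sparsification could do much better. We therefore ask:

*How many samples does training the attention save, and can any other method save more?*

**Contributions:** We answer this question for majority-vote data with Gaussian token noise. The noise is much larger than the patterns, so the learner must discover which tokens matter. This differs from the setting of Li et al., where the noise is bounded and the initial model already separates the patterns.

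**First, we prove that frozen self-attention needs order $\alpha_*^{-4}$ samples, while trained attention needs only order $\alpha_*^{-2}$.** The lower bound allows any function of the attention outputs, with unlimited memory and any number of epochs.

**Second, we prove that trained attention is optimal among all one-pass learners of bounded memory.** Below an explicit threshold $N_*$, every such learner performs at chance. Just above $N_*$, an attention layer has vanishing error.

**Third, we quantify the memory needed to do better.** Dividing the sample size by a factor requires multiplying the memory budget by nearly that factor. This tradeoff is tight at both ends.

### 1.1 Background and Related Work

**Attention on rare tokens.** Oymak et al. (2023) and Barnfield et al. (2025) analyze a few gradient steps of single-query attention and compare it with linear baselines. Our data model adds the majority vote of Li et al. to the Gaussian model of Barnfield et al. Truong (2026) studies convergence of a learned query to the signal direction. Han and Ghoshdastidar (2026) bound the risk of output-only training on a token-occurrence task. These works do not give sample lower bounds for arbitrary learners.

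**Learning with bounded memory.** Shamir (2014) reduces streaming to communication by cutting the stream into blocks. Raz (2016) stops a computation once it knows too much. Barnes et al. (2020) bound the Fisher information of short messages, and Aras et al. (2019) convert Fisher information to mutual information through log-Sobolev inequalities. We use all four ideas. Dudeja and Hsu (2024) prove resource bounds for tensor PCA and related problems, and Garg et al. (2026) do so for *detecting* planted structures. A detection bound cannot give our result, because the sum of all tokens detects the patterns with polynomially fewer than $N_*$ samples.

**Planted problems and online learning.** The exponential gain in signal that determines $N_*$ also appears in message passing for hidden cliques and submatrices (Deshpande and Montanari, 2015; Hajek et al., 2018). Sohn and Wein (2025) prove matching bounds there for low-degree polynomials. Optimal online rules were studied in statistical physics (Kinouchi and Caticha, 1992; Opper, 1996). Our upper bounds use the ODE method for SGD (Saad and Solla, 1995; Ben Arous et al., 2022).

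**Notations:** $|\cdot|$ is the Euclidean or Frobenius norm, $\|\cdot\|$ the operator norm, and $\|\cdot\|_j$ the $L^j$ norm. Limits are taken as $L\to\infty$, and "w.h.p." means with probability $1-o(1)$.

## 2 Problem Formulation and Learning Algorithm

An image is $X=[x_1,\dots,x_L]\in\mathbb R^{d\times L}$, with label $y\in\{\pm1\}$. Let $\mathcal S\subseteq[L]$ be the nonempty set of tokens kept after sparsification. We use the network of Li et al., with the usual query bias added:

$$F(X)=\frac1{|\mathcal S|}\sum_{l\in\mathcal S}a^\top\mathrm{Relu}(W_OW_Vz_l),\qquad z_l=X_{\mathcal S}\,\mathrm{softmax}\big(X_{\mathcal S}^\top W_K^\top(W_Qx_l+b_Q)\big).\tag{1}$$

Here $W_K,W_Q\in\mathbb R^{m_b\times d}$. We compare three kinds of learner.

**Frozen attention.** There are $H$ heads, each fixed in advance with $\|W_K\|,\|W_Q\|,|b_Q|\le1$. The set $\mathcal S$ is any fixed function of the keys and queries. For each training and test image, the learner receives all keys, queries and outputs $z_l$. Outputs have polynomial precision: every coordinate carries independent $N(0,L^{-C_0})$ noise, where $C_0\ge2$ is any constant. Without this noise, an invertible attention matrix would reveal $X$ itself. The learner is otherwise unrestricted.

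**Trained attention.** In (1), take $W_K=q^\top$, $W_V=v^\top$, $W_Q=0$, $b_Q=1$ and $W_O=a=(1,-1)^\top$. This gives

$$F(X)=v^\top X_{\mathcal S}\,\mathrm{softmax}(X_{\mathcal S}^\top q).$$

> **Algorithm 1** (parameters $\eta,T,A$). Start from $q=v=0$. With $\mathcal S=[L]$, take $T$ simultaneous SGD steps of size $\eta$ in $(q,v)$ on the hinge loss $\max\{1-yF(X),0\}$, using one fresh image per step. At test time, keep the tokens whose attention weight is at least $e^{A/2}/L$, and output the sign of $F$ on those tokens.

**One-pass learner with $S$ bits.** The learner holds a state in $\{0,1\}^S$. It updates the state after each labelled image by an arbitrary measurable map, which may depend on time and on a random seed. The final state and the seed determine a classifier. This covers single-epoch training of any network whose weights and optimizer state fit in $S$ bits.

## 3 Theoretical Results

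### 3.1 Main Theoretical Insights

| Learner | Order of the sample size |
|---|---|
| Frozen attention, arbitrary readout | $d/(\theta^4L^2\alpha_*^4)$ |
| Trained attention, or the best one-pass learner of bounded memory | $d/(\theta^4L\alpha_*^2)$ |
| Exhaustive search over the stored training set | $d/(\theta^4L\alpha_*)$, up to logarithms |

**(P1). Training the attention saves a factor $1/(L\alpha_*^2)$.** A frozen layer averages the tokens, so the readout must estimate the patterns well enough to see them after dilution. A trained layer only has to recognize them in a single token.

**(P2). The saving cannot be improved by changing the architecture.** A learner benefits from a relevant token only to the extent that it can pick the token out before discarding it. Softmax attention does this at the best possible rate.

**(P3). The quantity that governs sparsification is $L\alpha_*^2$.** A pruning rule can increase $\alpha_*$ and still increase the number of samples needed.

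### 3.2 Data Model

Put

$$\tau=\theta^2/d,\qquad D=d/\theta^4=1/(d\tau^2),\qquad \gamma=N(0,\tau I_d).$$

Draw two patterns $\mu_1,\mu_2$ independently from $\gamma$, once for the whole task. Labels are uniform. Given $y$, the tokens are independent. A token has *type* $c\in\{1,2\}$ with probability $p_c(y)$, in which case $x_l=\mu_c+g_l$. Otherwise it is background and $x_l=g_l$. Here $g_l\sim N(0,I_d)$ and

$$p_1(+1)=p_2(-1)=\alpha_*,\qquad p_1(-1)=p_2(+1)=\alpha_\#.$$

Thus $\alpha_*$ and $\alpha_\#$ are the fractions of label-relevant and confusion tokens. Write $\Delta=\alpha_*-\alpha_\#$. The scalar parameters are known to the learner. Its *error* is the probability of misclassifying a fresh image, averaged over the patterns and the training set.

### 3.3 Formal Theoretical Results

The following assumption is in force throughout.

**Assumption 1.** For constants $c_0>0$ and $\beta\in[0,1)$,

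$$L^{-1+c_0}\le\alpha_*\le L^{-1/2-c_0},\qquad\alpha_\#=\beta\alpha_*,\qquad\theta\ge L^{c_0},\qquad L^{1+c_0}\theta^4\le d\le L^{1/c_0}.$$

In particular, $y$ agrees w.h.p. with the majority vote of the two types. Define

$$N_{\rm fr}=\frac{D}{L^2\alpha_*^4},\qquad N_*=\frac{2D}{L(\alpha_*^2+\alpha_\#^2)}.$$

**Theorem 1 (Frozen attention).** *Let $m_b=o(\log L)$ and $H\le\sqrt{\alpha_*L}$. If $N=o(N_{\rm fr})$, every frozen-attention learner with $N$ samples has error $1/2-o(1)$. This also holds conditionally on any values of norm $O(1)$ for the projections of $\mu_1,\mu_2$ onto the span of the rows of all key and query matrices.*

*Conversely, if $N/N_{\rm fr}\to\infty$ and $L\alpha_*^2\theta^2\to\infty$, uniform attention with a linear readout achieves error $o(1)$.*

The conditional statement allows pre-trained keys and queries with a constant signal-to-noise ratio.

**Theorem 2 (Trained attention).** *Fix $\kappa\in(0,1)$. Set $\eta=\kappa L\tau\Delta/2$, $A=(\log L)^{3/4}$ and*

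$$T=\left\lfloor\frac{4D}{\kappa L\Delta^2}\int_0^{\sqrt{2A}}e^{-x^2/2}dx\right\rfloor\le\frac{\sqrt{2\pi}\,(1+\beta^2)}{\kappa(1-\beta)^2}\,N_*.$$

*Then Algorithm 1 has error $o(1)$. W.h.p. it keeps exactly the non-background tokens of the test image and has zero hinge loss on it.*

**Theorem 3 (All one-pass learners).** *Fix $\epsilon\in(0,1)$ and let $1\le\Upsilon\le1/\alpha_*$. Every one-pass learner with*

$$S\le\Upsilon L^{-\epsilon}\,\frac{d^2}{\theta^4}\ \text{ bits}\qquad\text{and}\qquad N\le(1-\epsilon)\frac{N_*}{\Upsilon}\ \text{ samples}$$

*has error $1/2-o(1)$.*

The next two results show that Theorem 3 is tight at both ends of the range of $\Upsilon$.

**Proposition 1 (The constant is exact).** *Fix $\kappa\in(0,1)$. Start two heads at $q_1=q_2=0$ and update*

$$q_c\leftarrow q_c+\kappa L\tau\,p_c(y)\big(X\,\mathrm{softmax}(X^\top q_c)-q_c\big).\tag{2}$$

*After $\lfloor(1-e^{-A})N_*/\kappa\rfloor$ samples, with $A=(\log L)^{3/4}$, prune with each head as in Algorithm 1. Predict $+1$ if head 1 keeps more tokens than head 2. The error is $o(1)$, and $O(d\log L)$ bits of memory suffice.*

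Update (2) is SGD on the attention energy $\sum_cp_c(y)\big(|q_c|^2/2-\log\sum_le^{q_c\cdot x_l}\big)$, a label-weighted form of the energy of Ramsauer et al. (2021).

**Proposition 2 (Large memory).** *A learner that stores its training set achieves error $o(1)$ with $O(D\log^4L/(L\alpha_*))$ samples.*

**Remark 1 (The cost of the statistical rate).** Take $\Upsilon=L^{-\epsilon}/\alpha_*$ in Theorem 3, with $\epsilon$ small. A one-pass learner that matches Proposition 2 then needs more than $L^{-2\epsilon}dD/\alpha_*$ bits. Its entire training set has only $O(dD\log^4L/\alpha_*)$ coordinates.

**Remark 2 (Token sparsification).** Pruning computed by the learner is covered by Theorem 3, so it cannot lower $N_*$. Now suppose an external rule keeps a fraction $r_0$ of all tokens and a fraction $r_1$ of the discriminative ones. Model its effect by replacing $(L,\alpha_*,\alpha_\#)$ with $(r_0L,r_1\alpha_*/r_0,r_1\alpha_\#/r_0)$. This multiplies $N_*$ by $r_0/r_1^2$. The rule increases $\alpha_*$ when $r_1>r_0$, but it helps only when $r_1>\sqrt{r_0}$.

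**Proof idea sketch:** At polynomial precision, a frozen head reveals only $L^{o(1)}$ linear combinations of the tokens. Together these carry no more signal, up to a constant, than the token mean. This gives Theorem 1.

For Theorem 3, say that a learner is at *level* $s$ if it has $s/(2\tau)$ nats of information about a pattern. We show that a token which is relevant with probability $p$ raises the level by at most about $p^2e^s/D$. The equation $s'=e^s$, $s(0)=0$, stays finite until time $1$, and this time corresponds to $N_*$ images. At any finite level the learner cannot distinguish a test image from noise.

**Technical novelty:** The Fisher information of one token is about $pd$, which would give only the exponent $\alpha_*^{-1}$. Lemma 1 shows that a compressed block retains only $p^2e^sd$ per token. Its main step is the leave-one-out inequality (8). The bound fails on a small set of patterns that the learner chooses adaptively, and a smooth random stopping rule shows that the true pattern avoids this set.

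## 4 Conclusion

On noisy majority-vote data, training the attention changes the dependence on the fraction of relevant tokens from $\alpha_*^{-4}$ to $\alpha_*^{-2}$. No one-pass learner of bounded memory can improve on it.

Theorem 3 does not cover multiple epochs. Theorem 1 does not cover wide heads or skip connections, which can expose individual tokens to the readout. One-pass training of such networks is still subject to Theorem 3. The tradeoff at intermediate memory sizes remains open.

## Appendix

Appendix A lists standard tools. Appendix B proves Theorem 1. Appendix C states the core lemma and derives Theorem 3, and Appendix D proves that lemma. Appendix E proves the remaining upper bounds. We abbreviate $\alpha=\alpha_*$.

## A Preliminaries

We use the following Gaussian inequalities.

- **Hypercontractivity** (Nelson, 1973). If $\mu,\mu'\sim\gamma$ are jointly Gaussian with cross-covariance $\rho\tau I$, $0\le\rho<1$, then $\mathbb Ef(\mu)f(\mu')\le\|f\|_{1+\rho}^2$.
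- **Log-Sobolev inequality** (Gross, 1975). If $\nu=f\gamma$ is a probability measure and $\sqrt f$ is Lipschitz, then $\mathrm{KL}(\nu\|\gamma)\le\frac\tau2\mathbb E_\nu|\nabla\log f|^2$.
- **Level-one inequality.** For a standard Gaussian vector $g$ and an event $E$, we have $|\mathbb E[g\mid E]|^2\le2\log(1/\mathbb P(E))$. This follows from Jensen's inequality applied to $e^{\lambda\cdot g}$.

## B Proof of Theorem 1

Let $U$ be the span of the rows of all key and query matrices. Superscripts $U$ and $\perp$ denote projections onto $U$ and its complement. Under the prior, $\mathbb E|\mu_c^U|^2\le2Hm_b\tau=o(1)$. It therefore suffices to fix $\mu_1^U,\mu_2^U$ of norm $O(1)$. Note that $N\le L^{O(1)}$.

**Step 1: low rank.** We use polynomial approximation of attention, as in Alman and Song (2023). W.h.p. all keys and queries in all $N+1$ images have norm $O(\sqrt{\log L})$. All logits are then $O(\log L)$ in absolute value, and all softmax denominators are at least $L^{-O(1)}$.

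On this range, the Taylor polynomial of degree $J=O(\log L)$ approximates the exponential to any prescribed inverse power of $L$. For each head and each monomial $\mathfrak m$ of degree at most $J$, form the vector $(\mathbf 1_{l\in\mathcal S}\,\mathfrak m(W_Kx_l))_{l\le L}$. Let $P$ be the orthogonal projector onto the span of these vectors. It is a function of $X^U$, and

$$\operatorname{rank}P\le H\binom{J+m_b}{m_b}=HL^{o(1)}.$$

The outputs of a head form a matrix $X\mathsf A$, and $\|\mathsf A-P\mathsf A\|$ is below any prescribed inverse power of $L$. Given $X$, replacing $X\mathsf A$ by $XP\mathsf A$ changes the noisy outputs by KL divergence at most $L^{C_0}|X|^2\|\mathsf A-P\mathsf A\|^2$. Over all heads and images this costs $o(1)$ in total variation. We may therefore assume that the learner sees only $(X^U,X^\perp P)$.

**Step 2: the signal in one image.** Let $\Sigma\in\{0,1\}^{L\times2}$ indicate the token types, and put $W=|P\Sigma|^2$. Given $(y,X^U)$, the rows of $\Sigma$ are independent, with means $\hat\Sigma_{lc}\le2\alpha\exp(\mu_c^U\cdot x_l)$. Hence, for either label,

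$$\mathbb EW\le\mathbb E|\hat\Sigma|^2+2HL^{o(1)}\,\mathbb E\max_{l,c}\hat\Sigma_{lc}=O(L\alpha^2)+H\alpha L^{o(1)}=O(L\alpha^2).$$

**Step 3: the posterior.** Reveal also $\Sigma_n$ for every training image. Let $\mu^\perp=[\mu_1^\perp,\mu_2^\perp]$, and let $G$ denote the matrix of token noise. Then

$$X^\perp P=\mu^\perp\Sigma^\top P+G^\perp P.$$

In an orthonormal basis of $U^\perp$, the rows of $\mu^\perp$ are therefore independent Gaussians under the posterior. Their common covariance is $C=(\tau^{-1}I+\sum_n\Sigma_n^\top P_n\Sigma_n)^{-1}$. The posterior mean $\hat\mu$ satisfies

$$\mathbb E|\hat\mu|^2\le d\,\mathbb E\operatorname{tr}(\tau I-C)\le d\tau^2N\,\mathbb EW=O(NL\alpha^2/D).$$

**Step 4: the test image.** Condition on the training information and on $(y,\Sigma,X^U)$ for the test image. For $B\succeq0$,

$$\mathrm{KL}\big(N(m,I+B)\,\|\,N(0,I)\big)\le\tfrac12|m|^2+\tfrac14(\operatorname{tr}B)^2.$$

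Applying this to each row bounds the divergence of $X^\perp P$ from $G^\perp P$ by $W|\hat\mu|^2/2+W^2/(4D)$. By Pinsker's inequality, replacing the first by the second costs at most

$$\mathbb E\big[\sqrt W\,|\hat\mu|+W/\sqrt D\big]=O\big(\sqrt{(N+1)/N_{\rm fr}}\big)=o(1)$$

in total variation. After this replacement the label affects the observation only through $X^U$. For either label, the $\chi^2$ divergence of $X^U$ from pure noise is $(1+O(\alpha^2))^L-1=o(1)$. This proves the lower bound.

**The converse.** Uniform attention outputs the token mean $\bar x$, with noise variance $(1+o(1))/L$ per coordinate. Let $\hat v=N^{-1}\sum_ny_n\bar x_n$. W.h.p. the overlaps $\hat v\cdot\mu_1$ and $-\hat v\cdot\mu_2$ are both $(1+o(1))\Delta\theta^2/2$, and $|\hat v|^2=O(\alpha^2\theta^2+d/(NL))$. The test margin is then $(1+o(1))\Delta^2\theta^2/2$ plus Gaussian noise of variance $O(|\hat v|^2/L)=o(\alpha^4\theta^4)$. ∎

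## C Proof of Theorem 3

### C.1 A problem with one pattern

Let $\mu\sim\gamma$. Consider tokens $x_i=\sigma_i\mu+g_i$ for $i\le n$, where the $\sigma_i$ are independent Bernoulli variables with fixed means $p_i\le2\alpha$. A deterministic algorithm reads them in groups of $L$ and keeps $S\le\Upsilon L^{-\epsilon}dD$ bits between groups. It outputs a test $\mathcal T:\mathbb R^{d\times L}\to[0,1]$.

For a fixed $p\le2\alpha$, define

$$\chi(\mu)=\mathbb E_{\mu,p}\mathcal T-\mathbb E_0\mathcal T.$$

The first expectation is over $L$ fresh tokens with Bernoulli parameter $p$, and the second is over pure noise.

**Proposition 3.** *If $n\le2D/(\Upsilon\alpha^2)$ and $\sum_ip_i^2\le(1-\epsilon)D$, then $\mathbb E|\chi(\mu)|=o(1)$, uniformly over algorithms and parameters $p_i,p$.*

**Proof of Theorem 3 from Proposition 3.** A token with type probabilities $(p_1,p_2)$ can be generated in two stages. First draw a one-pattern token with $\mu=\mu_1$ and parameter $p_1/(1-p_2)$. Then, with probability $p_2$, overwrite it by $\mu_2$ plus fresh noise.

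Fix $\mu_2$, the training labels, the overwriting randomness in training, and the learner's seed. The learner becomes a deterministic algorithm as above. By the law of large numbers for the labels, w.h.p. $\sum_ip_i^2\le(1-\epsilon/2)D$, so Proposition 3 applies with $\epsilon/2$.

Let $\mathrm{Acc}(p_1,p_2)$ be the probability that the learned classifier outputs $+1$ on an image with these type probabilities. Take $\mathcal T$ to be the classifier averaged over overwriting. This gives

$$\mathbb E|\mathrm{Acc}(p_1,p_2)-\mathrm{Acc}(0,p_2)|=o(1).$$

Exchanging the two patterns and taking $\mathcal T$ to be the classifier itself gives $\mathbb E|\mathrm{Acc}(0,p_2)-\mathrm{Acc}(0,0)|=o(1)$. Both labels thus have the same acceptance probability up to $o(1)$. ∎

### C.2 The core lemma

Decreasing $\epsilon$ if necessary, assume $\epsilon<c_0$. Set

$$m=L\left\lceil\frac{DL^{-\epsilon/2}}{\alpha L}\right\rceil,\qquad K=\lceil2\alpha m\rceil,\qquad\mathcal E=\Upsilon dm\alpha^2,\qquad\Lambda=L^{\epsilon/4}.$$

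Then $L\le K=\Theta(DL^{-\epsilon/2})$. Cut the stream into $B=\lceil n/m\rceil$ blocks, padding the last with tokens that have $p_i=0$. Since $\Upsilon\le1/\alpha$,

$$\tau^2B\mathcal E=O(1),\qquad\tau^2BK=O(1/(\alpha d))=o(1).\tag{3}$$

For an $S$-bit function $M$ of one block, define its score and Fisher information by

$$\xi=\nabla_\mu\log\mathbb P_\mu(M),\qquad J(\mu)=\mathbb E_\mu|\xi|^2.$$

Differentiating the Gaussian density gives

$$\xi=\mathbb E[G\mid M,\mu],\qquad G=\sum_i\sigma_ig_i.\tag{4}$$

Call a probability measure $\nu$ *$s$-diffuse* if it is supported on $\{|\mu|^2\le2\theta^2\}$ and $d\nu/d\gamma\le e^{s/(2\tau)}$.

**Lemma 1.** *The following hold uniformly over bounded $s$, $s$-diffuse measures $\nu$, messages $M$, tests $\mathcal T$, and Bernoulli parameters at most $2\alpha$.*

- ***Claim 1.*** *$\int J\,d\nu\le de^s\sum_{i\le m}p_i^2+o(\mathcal E)$.*
- ***Claim 2.*** *$|\int\chi\,d\nu|=o(1)$.*
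- ***Claim 3.*** *$\sqrt J$ is $O(K\sqrt d)$-Lipschitz, and $\chi$ is $\sqrt K$-Lipschitz.*

### C.3 Proof of Proposition 3

Number the blocks $0,\dots,B-1$. Let $M_b$ be the state before block $b$, and let $M_B$ be the final state. Let $\xi_b$ and $J_b(\mu)$ be the score and Fisher information of $M_{b+1}$ given $M_b$. Put

$$u_b=\frac1D\sum_{i\le bm}p_i^2,\qquad s_b=-\log(1-\epsilon/2-u_b).$$

Then $\epsilon/2\le s_b\le\log(2/\epsilon)$ and $e^{s_b}(u_{b+1}-u_b)\le s_{b+1}-s_b$.

Choose $\omega\to0$, with $\omega\ge1/\log L$, so that the errors in Claims 1 and 2 are at most $\omega\mathcal E$ and $\omega$. Set

$$\bar J_b=dDe^{s_b}(u_{b+1}-u_b)+\omega\mathcal E=O(\mathcal E).$$

**Step 1: small exceptional sets.** Write $[x]=\min\{1,\max\{0,x\}\}$, and define

$$\phi_b(\mu)=\left[\frac{\sqrt{J_b(\mu)}-\sqrt{\bar J_b}}{\omega\sqrt{\mathcal E}}\right]\quad(b<B),\qquad\phi_B(\mu)=\left[\frac{|\chi(\mu)|}{\omega}-1\right].$$

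The function $\phi_b$ is determined by $M_b$. By Claim 3, $|\nabla\phi_b|^2=O(K/(\alpha\omega^2))$ almost everywhere. For every value of $M_b$,

$$\gamma(\phi_b>0)\le3e^{-s_b/(2\tau)}.\tag{5}$$

To see this, intersect $\{J_b>\bar J_b\}$ with the ball $\{|\mu|^2\le2\theta^2\}$. If the intersection had measure at least $e^{-s_b/(2\tau)}$, conditioning $\gamma$ on it would contradict Claim 1. Claim 2 treats $\{\chi>\omega\}$ and $\{\chi<-\omega\}$ in the same way. The complement of the ball has measure at most $e^{-d/8}\le e^{-s_b/(2\tau)}$.

**Step 2: a monitor.** For $b=0,\dots,B$, a monitor who knows $\mu$ sees $M_b$ and raises an alarm with probability

$$\sin^2\!\big(\tfrac\pi2\phi_b(\mu)^k\big),\qquad k=\lceil\log(B+1)\rceil.$$

The monitor does not affect the algorithm. Let $\iota$ be the index of the first alarm, or $B$ if there is none. Let $\Pi$ record the states and the alarm decisions up to index $\iota$.

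If there is no alarm, then $|\chi(\mu)|<2\omega$. It therefore suffices to show that an alarm has probability $o(1)$.

For $b<\iota$ we have $\phi_b<1$, so $J_b\le\bar J_b+O(\omega\mathcal E)$. By (3) and $\tau^2dD=1$,

$$\tau^2\sum_{b<\iota}J_b\le s_\iota-s_0+o(1).\tag{6}$$

**Step 3: the score of the record.** The score of $\Pi$ is $\Xi+\Xi'$, where $\Xi=\sum_{b<\iota}\xi_b$ and $\Xi'$ is the sum of the scores of the alarm decisions. Given $\mu$, both are sums of martingale differences. By (6), $\mathbb E|\Xi|^2=O(\tau^{-2})$.

A Bernoulli variable with mean $\sin^2\vartheta(\mu)$ has Fisher information at most $4|\nabla\vartheta|^2$. Since $\sin(\pi x/2)\ge x$ on $[0,1]$, we have $\mathbb E\sum_{b\le\iota}\phi_b^{2k}\le1$. Hölder's inequality then gives $\mathbb E\sum_{b\le\iota}\phi_b^{2k-2}\le(B+1)^{1/k}\le e$. Hence

$$\tau^2\,\mathbb E|\Xi'|^2=O\!\left(\frac{k^2}{\omega^2}\cdot\frac KD\cdot\frac1{\alpha d}\right)=o(1).$$

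Next, with $\Xi_b=\sum_{b'<b}\xi_{b'}$,

$$|\Xi|^2-\sum_{b<\iota}J_b=2\sum_{b<\iota}\Xi_b\cdot\xi_b+\sum_{b<\iota}\big(|\xi_b|^2-J_b\big).$$

Both sums on the right are martingales. By (4), the conditional covariance of $\xi_b$ is at most $KI$. The first sum thus has second moment $O(BK\tau^{-2})=o(\tau^{-4})$, by (3).

For the second sum, (4) gives $\mathbb E|\xi_b|^{2j}=O((Kd)^j)$ for each fixed $j\ge2$. Also,

$$|\xi_b|^4\le\Lambda Kd\,|\xi_b|^2+|\xi_b|^{2j}(\Lambda Kd)^{2-j}.$$

Its second moment is therefore $O(\Lambda Kd\tau^{-2}+BK^2d^2\Lambda^{2-j})$. This is $o(\tau^{-4})$ for a large fixed $j$, since $\Lambda K/D\to0$. Combining these estimates with (6),

$$\tau^2|\Xi+\Xi'|^2\le s_\iota-s_0+\mathrm{err},\qquad\mathbb E|\mathrm{err}|=o(1).\tag{7}$$

**Step 4: alarms are unlikely.** Fix a record that ends with an alarm at index $b$. The square root of its likelihood is a finite product of bounded Lipschitz functions of $\mu$. Its posterior is supported on $\{\phi_b>0\}$. The log-Sobolev inequality and (5) give

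$$\tau^2\,\mathbb E\big[|\Xi+\Xi'|^2\mid\Pi\big]\ge2\tau\log\frac1{\gamma(\phi_b>0)}\ge s_b-2\tau\log3.$$

Average this over all records with an alarm and compare with (7). We obtain $s_0\,\mathbb P(\text{alarm})=o(1)$, and $s_0\ge\epsilon/2$. ∎

## D Proof of Lemma 1

### D.1 An overlap bound

**Lemma 2.** *Let $\mu$ have an $s$-diffuse law $\nu$. Let $Z$ consist of $t\ge0$ independent observations from $N(\mu,\varsigma^2I)$, with $\varsigma^2\ge1/2$. Let $\mu'$ be a conditionally independent draw from the posterior given $Z$. For $0\le\lambda\le1/(4\tau)$,*

$$\mathbb Ee^{\lambda\mu\cdot\mu'}\le\exp\big(\lambda s+(2\lambda^2+8\lambda t)/D\big).$$

**Proof.** Choose $\rho\in[0,\lambda\tau]$ with $\rho/(1-\rho^2)=\lambda\tau$. A $\rho$-correlated pair has density

$$(1-\rho^2)^{-d/2}\exp\big(\lambda\mu\cdot\mu'-\lambda\rho(|\mu|^2+|\mu'|^2)/2\big)$$

with respect to $\gamma\otimes\gamma$. On the support of $\nu\otimes\nu$ this is at least $\exp(\lambda\mu\cdot\mu'-2\lambda^2/D)$.

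Let $f_Z$ be the posterior density with respect to $\gamma$. Hypercontractivity, the bound $\int f_Z^{1+\rho}d\gamma\ge1$, and Jensen's inequality give

$$e^{-2\lambda^2/D}\,\mathbb Ee^{\lambda\mu\cdot\mu'}\le\mathbb E\|f_Z\|_{1+\rho}^2\le\mathbb Ef_Z(\mu)^{2\rho}\le e^{\lambda s}\,\mathbb E\left(\frac{r_\mu(Z)}{r_\nu(Z)}\right)^{2\rho}.$$

Here $r_\mu$ is the density of $Z$ given $\mu$, and $r_\nu$ is its marginal density. Since $4\rho\le1$, Jensen and Cauchy–Schwarz bound the last expectation by

$$\left(\mathbb E\frac{r_\mu}{r_0}\cdot\mathbb E\frac{r_0}{r_\nu}\right)^{2\rho}\le e^{8\rho t\theta^2}\le e^{8\lambda t/D}.\qquad∎$$

### D.2 Proof of Claim 1

Draw $\mu\sim\nu$ and fix $\delta\in(0,1/2)$. Split $g_i=g_i'+g_i''$ into independent Gaussians of covariance $(1-\delta)I$ and $\delta I$. Put $Y_i=\sigma_i\mu+g_i'$, so that $x_i=Y_i+g_i''$.

Let $Z_t$ be the first $t$ terms of an auxiliary sequence of independent $N(\mu,(1-\delta)I)$ observations. Define $w_i^t=\mathbb E[\sigma_i\mid Y_i,Z_t]$.

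**Step 1: how well one token can be recognized.** Let $\ell$ be the posterior average, given $Z_t$, of the likelihood ratio of $N(\mu,(1-\delta)I)$ to $N(0,(1-\delta)I)$. Given $Z_t$, the vector $Y_i$ has density $1-p_i+p_i\ell$ relative to the latter law, and $w_i^t=p_i\ell/(1-p_i+p_i\ell)$.

For a fixed integer $j\ge2$ and independent posterior draws $\mu^1,\dots,\mu^j$, it follows that

$$\mathbb E(w_i^t)^j\le\frac{p_i^j}{(1-p_i)^{j-1}}\,\mathbb E\exp\Big(\sum_{a<b}\frac{\mu^a\cdot\mu^b}{1-\delta}\Big)\le(1+o(1))\,p_i^j\exp\Big(\binom j2\frac s{1-\delta}\Big).\tag{$*$}$$

The last step uses convexity and Lemma 2. It holds uniformly for $t\le\sqrt{KD}=o(D)$.

Each sequence $w_i^t$ is a martingale in $t$, and $\sum_i\mathbb E(w_i^t)^2=O(m\alpha^2)$ in this range. Since $\sqrt{KD}/K\to\infty$, some $t\le\sqrt{KD}-2K$ satisfies

$$\sum_i\mathbb E(w_i^{t+2K}-w_i^t)^2=o(m\alpha^2).$$

Fix this $t$. Write $w_i=w_i^t$ and $Z=Z_t$, and let $\tilde\sigma_i=\mathbb E[\sigma_i\mid Y,Z,\sigma_{-i}]$.

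Given $\sigma_{-i}$, the other $Y_j$ supply $K_i=\sum_{j\ne i}\sigma_j$ further observations of $\mu$. Thus $(\tilde\sigma_i,w_i)$ has the law of $(w_i^{t+K_i},w_i^t)$. Also $\mathbb P(K_i>2K)\le e^{-K/3}$. Hence

$$\mathbb E|\tilde\sigma-w|^2=o(m\alpha^2),\qquad\mathbb E\tilde\sigma_i^j=O(\alpha^j).$$

**Step 2: splitting the score.** Put $V_i=\mathbb E[g_i''\mid M,Y]/\delta$ and $e=\sigma-w$. We have $\mathbb E[g_i''\mid g_i]=\delta g_i$. The noise $g''$ is independent of $(Y,Z,\mu,\sigma)$, and $M$ is a function of $Y+g''$. Therefore (4) becomes

$$\xi=\mathbb E\Big[\sum_ie_iV_i\,\Big|\,M,\mu\Big]+\mathbb E\Big[\sum_iw_ig_i''/\delta\,\Big|\,M,\mu\Big].$$

**Step 3: the first term is negligible.** Define the $m\times m$ matrix

$$\Gamma_{ij}(Y)=\frac\delta d\,\mathbb E[V_i\cdot V_j\mid Y].$$

Jensen's inequality gives $0\preceq\Gamma\preceq I$. Apply the level-one inequality to the stacked vector $g''/\sqrt\delta$, conditionally on $Y$. Since $M$ has entropy at most $S$,

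$$\operatorname{tr}\Gamma\le2S/d\le2\Upsilon\alpha mL^{-\epsilon/2}.$$

Given $Y$, the message $M$ is independent of $e$. So the first term has second moment at most $(d/\delta)\,\mathbb E[e^\top\Gamma e]$.

For $j\ne i$, the product $\Gamma_{ij}e_j$ is a function of $(Y,Z,\sigma_{-i})$. It is therefore orthogonal to $\sigma_i-\tilde\sigma_i$. With $\tilde e=\tilde\sigma-w$, this gives

$$\mathbb E[e^\top\Gamma e]=\mathbb E[\tilde e^\top\Gamma e]+\mathbb E\sum_i\Gamma_{ii}\tilde\sigma_i(1-\tilde\sigma_i).$$

Using $2\tilde e^\top\Gamma e\le|\tilde e|^2+e^\top\Gamma e$, we obtain

$$\mathbb E[e^\top\Gamma e]\le\mathbb E|\tilde e|^2+2\,\mathbb E\sum_i\Gamma_{ii}\tilde\sigma_i.\tag{8}$$

The first term on the right is $o(m\alpha^2)$ by Step 1. Splitting according to whether $\tilde\sigma_i\le\Lambda\alpha$,

$$\sum_i\Gamma_{ii}\tilde\sigma_i\le\Lambda\alpha\operatorname{tr}\Gamma+(\Lambda\alpha)^{1-j}\sum_i\tilde\sigma_i^j.$$

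The expectation is $O(\Upsilon m\alpha^2L^{-\epsilon/4}+m\alpha\Lambda^{1-j})$, which is $o(\Upsilon m\alpha^2)$ for a large fixed $j$. The first term of $\xi$ thus has second moment $o(\mathcal E)$.

**Step 4: the second term.** Let $T_i=\mathbb E[w_ig_i''/\delta\mid g_i,\sigma_i,\mu,Z]$. Since $M$ is a function of $(g,\sigma,\mu)$, the second term equals $\mathbb E[\sum_iT_i\mid M,\mu]$. Given $(\mu,Z)$, the $T_i$ are independent and centered. The second moment is therefore at most $\sum_i\mathbb E|T_i|^2$.

Write $g_i''/\delta=g_i+\zeta_i$, where $\zeta_i\sim N(0,(\delta^{-1}-1)I)$ is independent of $g_i$. Jensen's inequality and Bessel's inequality for the coordinates of $\zeta_i$ give

$$\|T_i\|_2\le\big(\mathbb Ew_i^2|g_i|^2\big)^{1/2}+\big(\mathbb Ew_i^2/\delta\big)^{1/2}.$$

Moreover, $\mathbb Ew_i^2|g_i|^2\le d\,\mathbb Ew_i^2+(2d\,\mathbb Ew_i^4)^{1/2}$. By $(*)$,

$$\mathbb E|T_i|^2\le(1+o(1))\,d\,p_i^2e^{s/(1-\delta)}.$$

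Combining Steps 3 and 4 gives $\int J\,d\nu\le de^{s/(1-\delta)}\sum_ip_i^2+o(\mathcal E)$ for every fixed $\delta$. Since $d\sum_ip_i^2\le4\mathcal E$, letting $\delta\to0$ sufficiently slowly proves the claim. ∎

### D.3 Proof of Claims 2 and 3

For Claim 2, let $\sigma,\sigma'$ be the indicator vectors of two independent test images, and let $\mu,\mu'$ be independent draws from $\nu$. Under pure noise, the likelihood ratio of the $\nu$-averaged test image has second moment $\mathbb E\exp((\sigma\cdot\sigma')\,\mu\cdot\mu')$. Apply Lemma 2 with $t=0$ and $\lambda=\sigma\cdot\sigma'\le L\le D$. The second moment is at most

$$\mathbb Ee^{(s+2)\sigma\cdot\sigma'}=\big(1+p^2(e^{s+2}-1)\big)^L=1+o(1).$$

The total variation distance is therefore $o(1)$.

For Claim 3, differentiating twice gives $\nabla^2\mathbb P_\mu(M)/\mathbb P_\mu(M)=\mathbb E_\mu[GG^\top-(\sum_i\sigma_i)I\mid M]$. For a unit vector $u$,

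$$\partial_uJ=\mathbb E_\mu\Big[2(\xi\cdot G)(G\cdot u)-2\Big(\sum_i\sigma_i\Big)\xi\cdot u-|\xi|^2\,\xi\cdot u\Big].$$

We have $\|G\|_4=O(\sqrt{Kd})$ and $\|G\cdot u\|_4=O(\sqrt K)$, and by (4) the same bounds hold for $\xi$. Hölder's inequality gives $|\partial_uJ|=O(K\sqrt{dJ})$, as required. The same differentiation for one test image gives $|\partial_u\chi|\le\sqrt{pL}\le\sqrt K$. ∎

## E Proof of Theorem 2 and Propositions 1 and 2

Put $\varepsilon=L^{-c_0/3}$. W.h.p. $\mu_c\cdot\mu_{c'}=\theta^2(\mathbf 1_{c=c'}+O(\varepsilon))$, and we fix such patterns. Write $Y\prec r$ if $\|Y\|_j\le L^{o(1)}r$ for every fixed $j$. This relation is preserved by products and by maxima over $L$ terms.

Define the state

$$a_c=q\cdot\mu_c,\qquad b_c=v\cdot\mu_c,\qquad Q=|q|^2,\qquad V=|v|^2,\qquad R=q\cdot v.$$

Let $\pi=\mathrm{softmax}(X^\top q)$, and let $\dot\pi_l=\pi_l(v\cdot x_l-F)$ be its derivative with respect to $q$ in direction $v$. Then $\nabla_vF=z:=X\pi$ and $\nabla_qF=\dot z:=X\dot\pi$.

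### E.1 One step

**Lemma 3.** *Suppose $Q,V=O(1)$ and $|a_c|,|b_c|\le2A$. Given $y$, and writing $p_c=p_c(y)$,*

$$\begin{aligned}
\mathbb Ez&=(1+O(\alpha\varepsilon))q+\textstyle\sum_c(p_ce^{a_c}+O(\alpha\varepsilon))\mu_c,\\
\mathbb E\dot z&=(1+O(\alpha\varepsilon))v+O(\alpha\varepsilon)q+\textstyle\sum_c(p_cb_ce^{a_c}+O(\alpha\varepsilon))\mu_c,\\
\tfrac Ld\,\mathbb E\big(|z|^2,\ z\cdot\dot z,\ |\dot z|^2\big)&=e^Q(1,\ R,\ V+R^2)+O(\varepsilon).
\end{aligned}$$

*Moreover, $F-R\prec L^{-1/2}$ and $|z|^2,|\dot z|^2\prec d/L$. The projections of $z,\dot z$ onto $U=\mathrm{span}(q,v,\mu_1,\mu_2)$ have norm $\prec\theta$.*

**Proof.** Put $w_l=e^{q\cdot x_l-Q/2}$ and $\rho_l=v\cdot x_l-R$. Since $e^A=L^{o(1)}$, we have $w_l^{\pm1},\rho_l\prec1$. For a token of type $c$,

$$\mathbb E(w_l,\ w_l\rho_l)=e^{a_c}(1,\ b_c).$$

For a background token,

$$\mathbb E(w_l,\ w_l\rho_l)=(1,0),\qquad\mathbb E\,w_l^2(1,\ \rho_l,\ \rho_l^2)=e^Q(1,\ R,\ V+R^2).$$

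By Rosenthal's inequality and $\alpha\le L^{-1/2}$, the averages of these five quantities over all tokens differ from their background means by $\prec L^{-1/2}$. Sums over the tokens of type $c$, divided by $L$, differ from their means by $\prec\sqrt{\alpha/L}\le\alpha L^{-c_0/2}$. By Jensen's inequality, the reciprocal of the average of $w_l$ is $\prec1$.

It follows that $F-R\prec L^{-1/2}$. Up to errors $\prec L^{-1/2}$,

$$L\big(|\pi|^2,\ \pi\cdot\dot\pi,\ |\dot\pi|^2\big)=e^Q(1,\ R,\ V+R^2).$$

Up to errors $\prec\alpha L^{-c_0/2}$, the sums of $\pi_l$ and $\dot\pi_l$ over type $c$ equal $p_ce^{a_c}$ and $p_cb_ce^{a_c}$.

Gaussian integration by parts gives $\mathbb E\sum_l\pi_lg_l=(1-\mathbb E|\pi|^2)q$. Differentiating in direction $v$ gives

$$\mathbb E\sum_l\dot\pi_lg_l=(1-\mathbb E|\pi|^2)v-2\,\mathbb E[\pi\cdot\dot\pi]\,q.$$

Since $1/L\le\alpha L^{-c_0}$, the first two formulas follow.

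The projection of each token onto $U$ has norm $\prec\theta$, which gives the projection bound. The noise orthogonal to $U$ is independent of $(\pi,\dot\pi)$ and has dimension at least $d-4$. Together with $\theta^2\le L^{-c_0}d/L$, this gives the remaining statements. ∎

### E.2 Proof of Theorem 2

First consider the updates $v\leftarrow v+\eta yz$ and $q\leftarrow q+\eta y\dot z$. They agree with hinge-loss SGD as long as $|F|<1$. Put

$$h=\eta\theta^2\Delta/2=\kappa L\Delta^2/(4D).$$

Then $\eta^2d/L=\kappa h$ and $\eta^2\theta^4=\kappa hL/D$. Also $\mathbb Ey=0$ and $\mathbb E[yp_1(y)]=-\mathbb E[yp_2(y)]=\Delta/2$.

By Lemma 3, one step changes the state by a vector with mean $h(\Phi+O(L^{-c_0/4}))$ and second moment at most $hL^{-c_0+o(1)}$. Here $\Phi$ is the vector field of

$$\begin{gathered}
b_1'=e^{a_1},\qquad a_1'=b_1e^{a_1},\qquad b_2'=-e^{a_2},\qquad a_2'=-b_2e^{a_2},\\
V'=\kappa e^Q,\qquad R'=\kappa Re^Q,\qquad Q'=\kappa(V+R^2)e^Q.
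\end{gathered}$$

In the increments of $Q,V,R$, the terms linear in $\eta$ have mean at most $hL^{o(1)}/\theta^2$ and belong to the error.

Define $\psi$ by $\int_0^{\psi(u)}e^{-x^2/2}dx=u$. The solution starting from zero is

$$b_1=-b_2=\psi(u),\qquad a_1=a_2=\tfrac12\psi(u)^2,\qquad V=\psi(\kappa u),\qquad Q=\tfrac12V^2,\qquad R=0.$$

At $u=Th$ it has $a_c=A+o(1)$. Since $\kappa<1$, both $Q$ and $V$ stay bounded.

Stop the iteration if the state at step $t$ is more than $1/2$ away from the solution at time $th$. Within that distance, $\Phi$ has Lipschitz constant $O((1+\psi)e^{\psi^2/2})$, whose integral over $[0,Th]$ is $O(A)$. By Doob's inequality, the accumulated martingale error is w.h.p. at most $L^{-c_0/4}$. The discretization error is $hL^{o(1)}$.

The discrete Grönwall inequality bounds the deviation by $L^{-c_0/4}e^{O(A)}\le L^{-c_0/5}$. So w.h.p. the stop never occurs. Since $F-R\prec L^{-1/2}$ and $T\le L^{O(1)}$, w.h.p. $|F|<1$ at every step. The analysis therefore applies to Algorithm 1.

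On a test image, w.h.p. $\max_l|q\cdot g_l|=O(\sqrt{\log L})=o(A)$, and the softmax denominator is $\Theta(L)$. Background tokens have weight $e^{o(A)}/L$ and all other tokens have weight $e^{A+o(A)}/L$. Pruning keeps exactly the latter. The estimates for each type in Lemma 3 then give, w.h.p.,

$$F=R+\frac{p_1b_1e^{a_1}+p_2b_2e^{a_2}}{p_1e^{a_1}+p_2e^{a_2}}+o(1)=y\,\frac{1-\beta}{1+\beta}\sqrt{2A}+o(1).$$

Thus $yF>1$. ∎

### E.3 Proof of Proposition 1

Apply Lemma 3 with $q=q_1$ and $v=0$, and put $h=\kappa/N_*$. We have $\mathbb Ep_1(y)^2=D/(LN_*)$ and $\mathbb Ep_1(y)p_2(y)=\alpha_*\alpha_\#$. The increments of $(a_1,a_2,Q)$ satisfy the same error bounds as above, now for the system

$$a_1'=e^{a_1},\qquad a_2'=\frac{2\beta}{1+\beta^2}e^{a_2},\qquad Q'=\kappa e^Q.$$

Its solution has $a_1(u)=-\log(1-u)$. The other two coordinates stay bounded on $[0,1]$, since their coefficients are below $1$. Near the solution the Lipschitz constant is $O(1/(1-u))$, with integral $O(A)$ up to time $1-e^{-A}$.

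The same Grönwall argument gives $a_1=A+o(1)$ and $a_2,Q=O(1)$ at the last step. Head 1 therefore keeps exactly the tokens of type 1, w.h.p. By symmetry head 2 keeps exactly those of type 2, and the prediction is the majority vote.

Rounding the weights after each step to multiples of $L^{-C}$, for a large constant $C$, is absorbed in the error bounds. Hence $O(d\log L)$ bits suffice. ∎

### E.4 Proof of Proposition 2

Take two sets of $N'=\lceil D\log^4L/(\alpha L)\rceil$ images, and let $k=\lceil D\log^2L\rceil$. The candidates are the normalized sums of $k$ tokens from the first set. There are $\exp(O(D\log^3L))$ of them.

W.h.p. the first set contains $k$ tokens of each type. The normalized sum $u$ of the first $k$ tokens of type 1 satisfies $u\cdot\mu_1=(1+o(1))\log L$ and $u\cdot\mu_2=o(1)$. The symmetric statement holds for type 2.

Put $r=2\sqrt{\log L}$. Score each candidate $u$ by the average of $y\,\mathbf 1\{u\cdot x_l>r\}$ over all tokens of the second set. Condition on that set's labels, which are w.h.p. asymptotically balanced. With $\bar\Phi$ the Gaussian tail, the mean score is

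$$\tfrac\Delta2\big(\bar\Phi(r-u\cdot\mu_1)-\bar\Phi(r-u\cdot\mu_2)\big)+o(\alpha).$$

The summands are independent, and each is nonzero with probability at most $3\alpha$. By Bernstein's inequality and a union bound, w.h.p. all scores are within $o(\alpha)$ of their means.

The highest-scoring candidate therefore accepts a token of type 1 with probability $1-o(1)$, one of type 2 with probability $o(1)$, and a background token with probability at most $L^{-2}$. The lowest-scoring candidate does the same with the types exchanged. On a test image, the two acceptance counts are w.h.p. within $o(\alpha L)$ of the true type counts. The true counts differ by $(1+o(1))\Delta L$ in favour of the label. ∎
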